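\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\bw}{\mathbf W}
\newcommand{\ba}{\mathbf A}
\newcommand{\bb}{\mathbf B}
\newcommand{\bi}{\mathbf I}
\newcommand{\bj}{\mathbf J}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\rp}{Re}

\allowdisplaybreaks

\begin{document}

\title[A short proof of Gaussian fluctuations for Wigner ensembles]{A short proof of Gaussian fluctuations for analytic linear spectral statistics of Wigner beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear spectral statistics of large Wigner matrices have Gaussian fluctuations. We give a short, self-contained proof of this central limit theorem for analytic test functions, treating real, complex and quaternion matrices at once. The entries are independent and centered and satisfy a Lindeberg condition of order four. The diagonal entries have a common variance, and the off-diagonal entries have isotropic covariance and common second and fourth moments. Starting from the cycle expansion of the characteristic polynomial used by Koehler and Leung, we reduce the theorem to one counting argument and two elementary facts about Hermite polynomials. No prior information on the spectrum is needed.
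\end{abstract}

\maketitle

\section{Introduction}

Hermitian random matrices fall into three symmetry classes \cite{Dyson62}, labelled by $\beta=1,2,4$ according as the entries are real, complex or quaternion. For Gaussian entries the eigenvalues have an explicit joint density. For general independent entries, that is, for the Wigner $\beta$ ensembles, there is no such formula, and one asks which features of the entries remain visible in the spectrum. For the global fluctuations the answer is given by the central limit theorem (CLT) for linear spectral statistics, which has been approached in many ways \cite{Johansson,BaiYao,AZ,LP,Shcherbina}.

For analytic test functions and under a Lindeberg condition of order four, the CLT is due to Bai and Yao \cite{BaiYao} for $\beta=1,2$ and to Yin \cite{Yin} for $\beta=4$. These proofs work with the resolvent. They require a bound on the extreme eigenvalues, an expansion of the mean, a martingale CLT with a long computation of the covariance, and a tightness estimate.

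Another approach was introduced by Bordenave, Chafa\"\i\ and Garc\'\i a-Zelada \cite{BCG} for non-Hermitian matrices: one shows that the characteristic polynomial converges to a random analytic function without zeros. Fran\c cois and Garc\'\i a-Zelada \cite{FG} did this for the elliptic Ginibre ensemble, including the GUE. The work closest to ours is that of Koehler and Leung \cite{KL}, who obtain such a limit, and from it the CLT, for real and complex Wigner matrices with i.i.d.\ entries. Their results extend to $\alpha$-determinants and to non-isotropic complex entries, which we do not consider. They sum over matchings to write the polynomial as a gas of disjoint centered cycles, show that this gas is asymptotically ideal and that the cycle sums are asymptotically Gaussian, and normalize by the expected polynomial, whose zeros they study through a Riccati equation.

In this paper we take the cycle expansion and its use through second moments from \cite{KL}, and the normalization from \cite{FG}, and shorten the way from there to the CLT.
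\begin{itemize}
\item We compute the joint moments of the coefficients of the expansion directly. Disjointness of the cycles then helps, because it forbids exactly the pairings that are absent in the limit. One count thus replaces both the CLT for cycle sums and the comparison with an ideal gas.
\item We need nothing about the zeros of Hermite polynomials. The deterministic factors in the expansion converge by dominated convergence, and they decay geometrically by their three-term recurrence.
\item The mean, the covariance and the absence of outlying eigenvalues are all read from a single limit.
\end{itemize}
The count, and the truncation before it, adapt arguments from \cite[Lemmas 3.3 and 3.4]{BCG}. The proof covers quaternion entries and arrays that are not identically distributed, both of which belong to the theorem of \cite{Yin} and lie outside the setting of \cite{KL}. Apart from textbook facts, everything that we use is proved below.

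\section{Definitions and Main Result}

Let $\K_\beta$ denote the real numbers, the complex numbers or the quaternions for $\beta=1,2,4$ respectively. We write $|q|$ for the Euclidean norm of $q\in\K_\beta$ and $\rp q$ for its real part. A quaternion is identified with a complex matrix
\begin{equation}\label{quat}
q=\begin{pmatrix}\alpha&\omega\\-\bar\omega&\bar\alpha\end{pmatrix},
\qquad\text{so that}\qquad |q|^2=|\alpha|^2+|\omega|^2,\quad \rp q=\tfrac12\operatorname{tr}q .
\end{equation}
An $n\times n$ Hermitian quaternion matrix then becomes a $2n\times2n$ Hermitian complex matrix, whose eigenvalues come in equal pairs \cite{Zhang}. By its $n$ eigenvalues we mean one from each pair.

\begin{definition}
A Wigner $\beta$ matrix is an $n\times n$ Hermitian matrix $\bw_n=n^{-1/2}(x_{jk})$ over $\K_\beta$ such that the $x_{jk}$, $j\le k$, are independent. Their laws may depend on $j$, $k$ and $n$.
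\end{definition}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\bw_n$, and let $F$ be the semicircular law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Fix an open set $\mathcal U\subset\mathbb C$ containing $[-2,2]$, and let $\mathcal A$ be the set of analytic functions on $\mathcal U$. For $f\in\mathcal A$ put
\[
G_n(f)=\sum_{j=1}^nf(\lambda_j)-n\int f\,dF,\qquad
\psi_l(f)=\frac1\pi\int_0^\pi f(2\cos\theta)\cos(l\theta)\,d\theta .
\]
If an eigenvalue lies outside $\mathcal U$, then $G_n(f)$ may be given any value. We shall see that the probability of this event tends to zero.

\begin{thm}\label{main}
Let $\beta\in\{1,2,4\}$ and let $\bw_n$ be Wigner $\beta$ matrices satisfying the following conditions.
\begin{itemize}
\item[(a)] All entries have mean zero, $\E x_{jj}^2=\sigma^2$, and $\E|x_{jk}|^2=1$, $\E|x_{jk}|^4=M$ for $j<k$.
\item[(b)] For $j<k$: if $\beta=2$, then $\E x_{jk}^2=0$; if $\beta=4$ and $x_{jk}$ is written as in \eqref{quat}, then
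\[
\E|\alpha|^2=\E|\omega|^2=\tfrac12,\qquad \E\alpha^2=\E\omega^2=\E\alpha\omega=\E\alpha\bar\omega=0 .
\]
\item[(c)] For every $\eta>0$,
\[
\frac1{\eta^4n^2}\sum_{j,k}\E\big(|x_{jk}|^4I(|x_{jk}|\ge\eta\sqrt n)\big)\to0 .
\]
\end{itemize}
Then the finite dimensional distributions of $\{G_n(f):f\in\mathcal A\}$ converge to those of a Gaussian process $G$. Its mean is
\begin{equation}\label{mean}
\begin{split}
\E G(f)={}&\Big(\frac2\beta-1\Big)\Big(\frac{f(2)+f(-2)}4-\frac{\psi_0(f)}2\Big)\\
&+\Big(\sigma^2-\frac2\beta\Big)\psi_2(f)+\Big(M-1-\frac2\beta\Big)\psi_4(f),
\end{split}
\end{equation}
and its covariance $\E\big[(G(f)-\E G(f))(G(g)-\E G(g))\big]$ is
\begin{equation}\label{cov}
\begin{split}
&\sigma^2\psi_1(f)\psi_1(g)+2(M-1)\psi_2(f)\psi_2(g)+\frac2\beta\sum_{l\ge3}l\,\psi_l(f)\psi_l(g)\\
&\qquad=\frac1{4\pi^2}\int_{-2}^2\int_{-2}^2f'(t)g'(s)V(t,s)\,dt\,ds,
\end{split}
\end{equation}
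where
\begin{align*}
V(t,s)={}&\Big(\sigma^2-\frac2\beta+\Big(M-1-\frac2\beta\Big)\frac{ts}2\Big)\sqrt{(4-t^2)(4-s^2)}\\
&+\frac2\beta\log\frac{4-ts+\sqrt{(4-t^2)(4-s^2)}}{4-ts-\sqrt{(4-t^2)(4-s^2)}} .
\end{align*}
\end{thm}

\begin{remark}
This is Theorem 2.4 of \cite{Yin}, and the case $\beta=4$ is Theorem 2.3 there, with two misprints corrected. The scaling is printed there as $n^{-1}$, although the proof uses $n^{-1/2}$. The coefficient of $\psi_2(f)\psi_2(g)$ is printed as $2(M-2/\beta)$, but the value consistent with the kernel $V$, which we have not changed, is $2(M-1)$. This value can also be seen from $G_n(x^2)$, whose fluctuation comes from $\frac2n\sum_{j<k}(|x_{jk}|^2-1)$.
\end{remark}

Throughout, $C$ denotes constants that do not depend on $n$, and $\Rightarrow$ denotes convergence in law.

\section{Proof of Theorem \ref{main}}

Put
\[
\tau_1=\sigma^2,\qquad\tau_2=M-1,\qquad\tau_l=2/\beta\quad(l\ge3),
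\]
and let $N_1,N_2,\dots$ be independent real standard Gaussian variables. We shall show that the limit process is
\begin{equation}\label{G}
G(f)=\sum_{l\ge1}\Big(\sqrt{l\tau_l}\,N_l\,\psi_l(f)+(\tau_l-1)\,\psi_{2l}(f)\Big).
\end{equation}
Its mean and covariance are put into the forms \eqref{mean} and \eqref{cov} in Subsection \ref{meancov}. Define
\begin{align}
\Phi_n(z)&=e^{-nz^2/2}\prod_{j=1}^n(1-\lambda_jz+z^2),\notag\\
\Xi(z)&=\exp\Big(-\sum_{l\ge1}\sqrt{\frac{\tau_l}l}\,N_lz^l-\sum_{l\ge1}\frac{\tau_l}{2l}z^{2l}\Big)=\sum_{m\ge0}\xi_mz^m .\label{Xi}
\end{align}
Almost surely the series in the exponent converge for $|z|<1$, so $\Xi$ is analytic and has no zeros there. Let $\mathcal H_r$ be the space of functions continuous on $|z|\le r$ and analytic inside, with the supremum norm $\|\cdot\|_r$. Theorem \ref{main} is a consequence of the following result.

\begin{thm}\label{poly}
Under conditions {\rm(a)--(c)}, for every $0<r<1$,
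\[
\Phi_n(z)\Rightarrow\Phi(z):=(1-z^2)^{-1/2}\,\Xi(z)\qquad\text{in }\mathcal H_r .
\]
\end{thm}

Let us first deduce that $G_n$ converges to \eqref{G}. Choose $r_0<r<1$ such that $\zeta+\zeta^{-1}\in\mathcal U$ for $r_0\le|\zeta|\le1/r_0$. Let $P_l$ be the Chebyshev polynomial defined by $P_l(\zeta+\zeta^{-1})=\zeta^l+\zeta^{-l}$. For $f\in\mathcal A$, the Laurent expansion in this annulus reads
\begin{equation}\label{cheb}
f(x)=\psi_0(f)+\sum_{l\ge1}\psi_l(f)P_l(x),\quad x=\zeta+\zeta^{-1},\qquad\text{with }\psi_l(f)=O(r_0^l).
\end{equation}
Let $\mathcal O\subset\mathcal H_r$ be the open set of functions without zeros in $|z|\le r$. For $\varphi\in\mathcal O$ write
\[
-\frac{z\varphi'(z)}{\varphi(z)}=\sum_{l\ge1}y_l(\varphi)z^l,\qquad
\Lambda_f(\varphi)=\sum_{l\ge1}\psi_l(f)\,y_l(\varphi).
\]
By Cauchy's estimates on a circle of radius between $r_0$ and $r$, the map $\Lambda_f$ is continuous on $\mathcal O$. Almost surely $\Phi\in\mathcal O$, and $\Lambda_f(\Phi)$ is the right side of \eqref{G}. In particular, Theorem \ref{poly} gives ${\rm P}(\Phi_n\in\mathcal O)\to1$.

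Suppose that $\Phi_n\in\mathcal O$. Then every eigenvalue has the form $\zeta+\zeta^{-1}$ with $r<|\zeta|\le1$, so it lies in $\mathcal U$ and \eqref{cheb} applies to it. Moreover $y_l(\Phi_n)=G_n(P_l)$, because
\[
-\log(1-xz+z^2)=\sum_{l\ge1}P_l(x)\frac{z^l}l\quad\text{for small }z,\qquad
\int P_l\,dF=-I(l=2)\quad\text{for }l\ge1 .
\]
Hence $G_n(f)=\Lambda_f(\Phi_n)$. The continuous mapping theorem now gives $G_n(f)\Rightarrow G(f)$, jointly for any finitely many $f\in\mathcal A$.

The next four subsections prove Theorem \ref{poly}.

\subsection{Expansion of $\Phi_n(z)$}

By a \emph{cycle} on the vertex set $\{1,\dots,n\}$ we mean a loop $jj$, a single edge $jk$ with $j\ne k$, or an unoriented polygon $j_1j_2\cdots j_l$ with $l\ge3$ distinct vertices. Loops also count as edges. The \emph{weights} of these cycles are, respectively,
\begin{equation}\label{weights}
-x_{jj},\qquad -(|x_{jk}|^2-1),\qquad -2\rp(x_{j_1j_2}x_{j_2j_3}\cdots x_{j_lj_1}).
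\end{equation}
The last weight does not depend on the starting point or on the orientation. A \emph{configuration} $\Gamma$ is a set, possibly empty, of vertex-disjoint cycles. We write $|\Gamma|$ for its number of vertices and $w(\Gamma)$ for the product of the weights of its cycles, and we set
\[
\xi_{n,m}=n^{-m/2}\sum_{|\Gamma|=m}w(\Gamma),\qquad\text{so that }\xi_{n,0}=1 .
\]

For real $\lambda$, expand $\prod_j(\lambda-\lambda_j)$ over permutations by applying Lemma \ref{det} to $\lambda\bi-\bw_n$. A fixed point contributes $\lambda-n^{-1/2}x_{jj}$. A transposition contributes $-n^{-1}-n^{-1}(|x_{jk}|^2-1)$. The two orientations of a polygon of length $l$ together contribute $n^{-l/2}$ times its weight. After multiplying out, each term consists of a configuration and a partial matching of the remaining vertices, with a factor $-1/n$ for each matched pair and $\lambda$ for each unmatched vertex. The sum over the matchings of $d$ vertices is the Hermite polynomial
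\begin{equation}\label{hermite}
H_d(\lambda)=\sum_{p\le d/2}\binom d{2p}(2p-1)!!\Big(-\frac1n\Big)^p\lambda^{d-2p}
=\E\Big(\lambda+\frac{iN}{\sqrt n}\Big)^d,
\end{equation}
where $N$ is a real standard Gaussian variable. Thus $\prod_j(\lambda-\lambda_j)=\sum_m\xi_{n,m}H_{n-m}(\lambda)$ as polynomials in $\lambda$. This is the resummation over matchings of \cite{KL}. Taking $\lambda=z+z^{-1}$, we obtain
\begin{equation}\label{expansion}
\Phi_n(z)=\sum_{m=0}^n\xi_{n,m}h_{n,m}(z),\qquad h_{n,m}(z)=z^ne^{-nz^2/2}H_{n-m}(z+z^{-1}).
\end{equation}
The functions $h_{n,m}$ are entire and not random.

The weight $w(\Gamma)$ has the following \emph{centering property}: it depends only on the entries indexed by the edges of $\Gamma$, and its average over any one of these entries is zero. Different configurations have different edge sets, so their weights are orthogonal.

By (a) and (b), the $\beta$ real coordinates of an off-diagonal entry are uncorrelated and have variance $1/\beta$. Hence $\E(\rp(x_{jk}q))^2=|q|^2/\beta$ for fixed $q\in\K_\beta$. Conditioning on all factors but one, we see that the weight of a polygon has variance $4/\beta$. There are $(l-1)!/2$ polygons on $l\ge3$ given vertices. So for every $l\ge1$, the variances of the cycles on $l$ given vertices add up to $(l-1)!\,\tau_l$. Disjoint cycles have independent weights, and the exponential formula gives, for any set $S$ of $m$ vertices,
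\begin{equation}\label{cm}
\sum_{\Gamma\text{ with vertex set }S}\E w(\Gamma)^2=m!\,c_m,\qquad\text{where}\quad
\sum_{m\ge0}c_mt^m=\exp\Big(\sum_{l\ge1}\frac{\tau_l}lt^l\Big).
\end{equation}
Consequently
\begin{equation}\label{second}
\E\xi_{n,m}^2=q_{n,m}c_m,\qquad\text{where}\quad q_{n,m}=\frac{n!}{(n-m)!\,n^m}.
\end{equation}

\subsection{Truncation}

Choose $\eta_n\to0$, with $n^{-1/2}\le\eta_n\le1$, so slowly that (c) holds with $\eta=\eta_n$. Put
\[
L=\eta_n\sqrt n\ge1,\qquad \hat x_{jk}=x_{jk}I(|x_{jk}|<L),\qquad
\varepsilon_{jk}=\E\big(|x_{jk}|^4I(|x_{jk}|\ge L)\big).
\]
In \eqref{weights}, replace each factor $x_{jk}$ of a loop or a polygon by $\hat x_{jk}-\E\hat x_{jk}$, and each factor $|x_{jk}|^2-1$ by $|\hat x_{jk}|^2-\E|\hat x_{jk}|^2$. This defines weights $\tilde w(\Gamma)$, which still have the centering property, and corresponding sums $\tilde\xi_{n,m}$. The two kinds of replacement have mean square error at most $L^{-2}\varepsilon_{jk}$ and $\varepsilon_{jk}$ respectively.

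Fix $m$. For $|\Gamma|=m$, the weight $w(\Gamma)$ is real multilinear in at most $m$ independent factors, whose second moments are bounded before and after truncation. Replace these factors one at a time. A given loop occurs in $O(n^{m-1})$ configurations, and any other edge in $O(n^{m-2})$. By orthogonality and the choice of $\eta_n$,
\begin{equation}\label{trunc}
\begin{split}
\E(\xi_{n,m}-\tilde\xi_{n,m})^2&=n^{-m}\sum_{|\Gamma|=m}\E\big(w(\Gamma)-\tilde w(\Gamma)\big)^2\\
&\le\frac C{nL^2}\sum_j\varepsilon_{jj}+\frac C{n^2}\sum_{j<k}\varepsilon_{jk}
\le\frac C{\eta_n^2n^2}\sum_{j,k}\varepsilon_{jk}\to0 .
\end{split}
\end{equation}

\subsection{Finite dimensional convergence of $\xi_{n,m}$}

We show that for each fixed $K$,
\begin{equation}\label{fidi}
(\xi_{n,1},\dots,\xi_{n,K})\Rightarrow(\xi_1,\dots,\xi_K).
\end{equation}
It suffices to prove that for all $R\ge1$ and $m_1,\dots,m_R\ge1$,
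\begin{equation}\label{moments}
\E\prod_{a=1}^R\tilde\xi_{n,m_a}\to\E\prod_{a=1}^R\xi_{m_a}.
\end{equation}
Indeed, the first $K$ coefficients of the formal series $\log\sum_m\tilde\xi_{n,m}z^m$ are fixed polynomials in $\tilde\xi_{n,1},\dots,\tilde\xi_{n,K}$. By \eqref{moments}, their joint moments converge to those of the coefficients of $\log\Xi$. The latter are jointly Gaussian, so the method of moments gives convergence in law. Exponentiating and using \eqref{trunc}, we get \eqref{fidi}.

From \eqref{Xi} and \eqref{cm} we have the identity of formal power series
\[
\E\prod_{a}\Xi(z_a)=\prod_{a<b}\exp\Big(\sum_{l\ge1}\frac{\tau_l}l(z_az_b)^l\Big)=\prod_{a<b}\sum_{m\ge0}c_m(z_az_b)^m .
\]
So the right side of \eqref{moments} equals
\begin{equation}\label{target}
\sum_{(m_{ab})}\prod_{a<b}c_{m_{ab}},
\end{equation}
where the sum is over integers $m_{ab}=m_{ba}\ge0$, $a\ne b$, with $\sum_{b\ne a}m_{ab}=m_a$ for every $a$. With $s=\sum_am_a$, the left side equals
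\begin{equation}\label{tuples}
n^{-s/2}\sum_{|\Gamma_1|=m_1,\dots,|\Gamma_R|=m_R}\E\prod_a\tilde w(\Gamma_a).
\end{equation}
List the cycles of $\Gamma_1,\dots,\Gamma_R$ with repetitions. By the centering property we need only keep the tuples in which every edge that occurs belongs to at least two members of the list. Let $\nu_j$ be the number of members through the vertex $j$, and let $v$ be the number of vertices that occur. Each nonzero $\nu_j$ is at least $2$ and $\sum_j\nu_j=s$, so $2v\le s$.

\smallskip
\emph{Tuples with $2v<s$.} Let $p_{jk}=p_{kj}$ be the number of times the list uses the edge $jk$, where a cycle on two vertices uses its edge twice. Then $\nu_j=p_{jj}+\sum_{k\ne j}p_{jk}/2$. The two kinds of truncated factor are bounded by $U_{jk}$ and $U_{jk}^2$ respectively, where $U_{jk}=|\hat x_{jk}|+1+|\sigma|$. These variables are at most $CL$, and they have bounded second moments on the diagonal and bounded fourth moments off it. Therefore
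\[
\Big|\E\prod_a\tilde w(\Gamma_a)\Big|\le C\prod_{j\le k}\E U_{jk}^{p_{jk}}\le CL^D,\qquad
D=\sum_j(p_{jj}-2)_++\sum_{j<k}(p_{jk}-4)_+ .
\]
Sharing each term of the last sum equally between $j$ and $k$, we find
\[
D=\sum_j\Big[(p_{jj}-2)_++\sum_{k\ne j}\Big(\frac{p_{jk}}2-2\Big)_+\Big]\le\sum_j(\nu_j-2)_+=s-2v .
\]
There are $O(n^v)$ tuples with $v$ vertices. Their contribution to \eqref{tuples} is thus at most $Cn^{v-s/2}L^{s-2v}=C\eta_n^{s-2v}$, which tends to zero.

\smallskip
\emph{Tuples with $2v=s$.} Now every vertex that occurs lies on exactly two members of the list, so every edge at that vertex belongs to both of them. Since cycles are connected, two members that meet must coincide. The list therefore consists of disjoint cycles, each taken twice, and the two copies lie in different configurations. Let $\Gamma_{ab}$ be the set of cycles common to $\Gamma_a$ and $\Gamma_b$. Our tuples then correspond bijectively to the families $(\Gamma_{ab})_{a<b}$ of mutually vertex-disjoint configurations whose sizes $m_{ab}$ are as in \eqref{target}.

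The term of such a family in \eqref{tuples} is $n^{-v}\E\tilde w(\Gamma)^2$, where $\Gamma=\bigcup_{a<b}\Gamma_{ab}$. Each $\Gamma$ arises from boundedly many families. So by \eqref{second}, \eqref{trunc} and the Cauchy--Schwarz inequality, we may replace $\E\tilde w(\Gamma)^2$ by $\E w(\Gamma)^2=\prod_{a<b}\E w(\Gamma_{ab})^2$ at a total cost of $o(1)$. Choosing first the vertex sets of the $\Gamma_{ab}$ and then applying \eqref{cm}, we see that the families with given sizes contribute
\[
n^{-v}\,\frac{n!}{(n-v)!\prod_{a<b}m_{ab}!}\,\prod_{a<b}m_{ab}!\,c_{m_{ab}}\to\prod_{a<b}c_{m_{ab}} .
\]
Summing over the sizes gives \eqref{target}. This proves \eqref{moments}, and hence \eqref{fidi}.

\subsection{Convergence of the process $\Phi_n(z)$}

By \eqref{fidi} and Lemma \ref{herm}(i), for each fixed $K$,
\[
\sum_{m\le K}\xi_{n,m}h_{n,m}(z)\Rightarrow(1-z^2)^{-1/2}\sum_{m\le K}\xi_mz^m\qquad\text{in }\mathcal H_r .
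\]
The right side tends almost surely to $\Phi$ as $K\to\infty$. By \eqref{second} and Lemma \ref{herm}(ii), the rest of the sum in \eqref{expansion} satisfies, for some $\rho<1$,
\[
\sup_n\E\Big\|\sum_{K<m\le n}\xi_{n,m}h_{n,m}\Big\|_r\le C\sum_{m>K}\sqrt{c_m}\,\rho^m .
\]
This tends to zero as $K\to\infty$, because the $\tau_l$ are bounded and so $\sum c_mt^m$ converges for $|t|<1$. Hence $\Phi_n\Rightarrow\Phi$ by the usual approximation argument \cite[Theorem 3.2]{Billingsley}. Theorem \ref{poly} is proved.

\subsection{Mean and covariance functions of $G$}\label{meancov}

By \eqref{G}, $\E G(f)=\sum_{l\ge1}(\tau_l-1)\psi_{2l}(f)$. This is \eqref{mean}, since \eqref{cheb} at $x=\pm2$ gives
\[
\sum_{l\ge1}\psi_{2l}(f)=\frac{f(2)+f(-2)}4-\frac{\psi_0(f)}2 .
\]
The covariance is $\sum_{l\ge1}l\tau_l\psi_l(f)\psi_l(g)$, which is the left side of \eqref{cov}. To obtain the right side, put $t=2\cos\theta$ and $s=2\cos\phi$ with $\theta,\phi\in[0,\pi]$. The logarithm in $V$ becomes
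\[
\log\frac{1-\cos(\theta+\phi)}{1-\cos(\theta-\phi)}=4\sum_{l\ge1}\frac{\sin l\theta\,\sin l\phi}l ,
\]
with convergence in $L^2([0,\pi]^2)$. Also $\sqrt{(4-t^2)(4-s^2)}=4\sin\theta\sin\phi$, and its product with $ts/2$ is $2\sin2\theta\sin2\phi$. Therefore
\[
V(t,s)=4\sum_{l\ge1}\frac{\tau_l}l\sin l\theta\,\sin l\phi .
\]
Integration by parts gives $\int_{-2}^2f'(t)\sin l\theta\,dt=\pi l\psi_l(f)$, and \eqref{cov} follows by integrating term by term. This completes the proof of Theorem \ref{main}.\qed

\section{Appendix}

We prove the two deterministic lemmas used above. For $\beta=1,2$ the first is the usual expansion of a determinant. For $\beta=4$ it is the classical formula for the quaternion determinant \cite{Dyson70}.

\begin{lemma}\label{det}
The product $\Delta(\ba)$ of the $n$ eigenvalues of an $n\times n$ Hermitian matrix $\ba=(a_{jk})$ over $\K_\beta$ is
\[
\Delta(\ba)=\sum_{\pi}\ \prod_{(j_1\cdots j_l)}(-1)^{l-1}\rp(a_{j_1j_2}a_{j_2j_3}\cdots a_{j_lj_1}),
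\]
where $\pi$ runs over the permutations of $\{1,\dots,n\}$ and the product is over the cycles of $\pi$.
\end{lemma}

\begin{proof}
For $t_1,\dots,t_n>0$ let $\bb=(\sqrt{t_jt_k}\,a_{jk})$, with eigenvalues $\mu_1,\dots,\mu_n$. Then $\Delta(\bb)=t_1\cdots t_n\Delta(\ba)$. For $\beta=4$ this holds because $\Delta^2$ is the determinant of the $2n\times2n$ complex matrix, and the sign is fixed by continuity in the $t_j$. Since $\sum_j\mu_j^l=\rp\sum_j(\bb^l)_{jj}$, we have for small $u$
\[
\prod_j(1+u\mu_j)=\exp\Big(\sum_{l\ge1}\frac{(-1)^{l-1}u^l}l\sum_{j_1,\dots,j_l}t_{j_1}\cdots t_{j_l}\rp(a_{j_1j_2}\cdots a_{j_lj_1})\Big).
\]
The coefficient of $u^n$ on the right is a polynomial in the $t_j$, and it equals $t_1\cdots t_n\Delta(\ba)$. Extract from it the coefficient of $t_1\cdots t_n$. Only sequences of distinct indices contribute, each cycle $(j_1\cdots j_l)$ comes from $l$ of them, and the exponential produces once each set of disjoint cycles covering $\{1,\dots,n\}$.
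\end{proof}

In the second lemma, the case $m=0$ of (i) is contained in \cite[Theorem 1.3]{FG}. See \cite{NO} for the use of the Gaussian integral \eqref{hermite} in Hermite asymptotics. Part (ii) is a decay estimate of Combes--Thomas type \cite{CT}.

\begin{lemma}\label{herm}
Let $0<r<1$, and let $h_{n,m}$ and $q_{n,m}$ be as in \eqref{expansion} and \eqref{second}.
\begin{itemize}
\item[(i)] For fixed $m$, $h_{n,m}(z)\to z^m(1-z^2)^{-1/2}$ uniformly on $|z|\le r$.
\item[(ii)] There are $C$ and $\rho<1$, depending only on $r$, such that $\sqrt{q_{n,m}}\,\|h_{n,m}\|_r\le C\rho^m$ for all $0\le m\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a polynomial $Q$ we have $\E Q(N)=\E\big[Q(N+a)e^{-aN-a^2/2}\big]$, for real $a$ by a change of variable and then for complex $a$ by analyticity. Applying this to \eqref{hermite} with $a=iz\sqrt n$ gives
\[
h_{n,m}(z)=z^m\,\E\big[(1+u)^{n-m}e^{-nu}\big],\qquad u=\frac{izN}{\sqrt n}.
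\]
For fixed $N$ the integrand tends to $e^{z^2N^2/2}$ uniformly on $|z|\le r$. Since
\[
|1+u|^2=1+2\rp u+|u|^2\le e^{2\rp u+|u|^2},
\]
the integrand is bounded by $e^{r^2N^2/2+m|N|}$, which is integrable because $r<1$. The claim follows by dominated convergence, as $\E e^{z^2N^2/2}=(1-z^2)^{-1/2}$.

(ii) By the maximum principle we may assume $|z|=r$. Then $\lambda=z+z^{-1}$ has distance at least $\delta=\delta(r)>0$ from $[-2,2]$. Put $u_m=\sqrt{q_{n,m}}\,h_{n,m}(z)$, $u_{n+1}=0$ and $a_m=\sqrt{1-m/n}$. The Hermite recurrence $\lambda H_d=H_{d+1}+\frac dnH_{d-1}$ becomes
\[
\lambda u_m=a_{m-1}u_{m-1}+a_mu_{m+1},\qquad1\le m\le n .
\]
Thus, for $0\le m<n$,
\[
(\lambda\bi-\bj)(u_{m+1},\dots,u_n)^{T}=(a_mu_m,0,\dots,0)^{T},
\]
where $\bj$ is a real symmetric tridiagonal matrix with zero diagonal and entries in $[0,1]$. Its spectrum lies in $[-2,2]$. Taking norms and writing $S_m=\sum_{j\ge m}|u_j|^2$, we get
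\[
\delta^2S_{m+1}\le|u_m|^2=S_m-S_{m+1}.
\]
Hence $|u_m|^2\le S_m\le(1+\delta^2)^{-m}S_0$ and $S_0\le(1+\delta^{-2})|u_0|^2$. Finally, $u_0=h_{n,0}(z)$ is bounded uniformly in $n$ and $z$ by (i).
\end{proof}

\end{document}
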